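# Designed Data Augmentation: Rotation Invariance at Nearly the Statistical Price

Claude

*Autonomous unpublished manuscript*

## Abstract

When rotations of $\mathbb R^d$ act on polynomial features of degree $k$, about $k^{d-1}$ random augmentations attain the statistical rate of full augmentation (Tahmasebi, Weber, and Jegelka, 2026). The same work obtains exact invariance from Carathéodory's theorem, which here uses about $k^{2d-3}$ rotations. We show that designing the augmentation set removes almost all of this nearly quadratic gap.

For fixed $d$, we construct $k^{2\lceil d/2\rceil}\operatorname{polylog}(k/\varepsilon)$ positively weighted rotations whose average is within $\varepsilon$ of the full average in operator norm. With signed weights, $O(k^{2\lceil d/2\rceil})$ rotations give exact invariance. We also prove that, below a constant times $k^{2\lceil d/2\rceil-1}$ rotations, no positively weighted set beats random augmentation by more than a constant factor. Thus the cost of high-precision invariance is determined within a factor $k^{1+o(1)}$ in every dimension. For odd $d$, it exceeds the statistical threshold by a factor of order at least $k$.

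**Keywords:** data augmentation, invariance, spherical harmonics, cubature, division algebras

## 1 Introduction

Data augmentation makes a predictor more symmetric by training it on transformed copies of the data. The number of copies needed depends on the goal. Optimal prediction error only requires the remaining asymmetry to be comparable to the statistical noise. Other uses demand far more. In molecular simulation, for example, a slight violation of rotation invariance can destroy the conservation of angular momentum (Klintebäck et al., 2026).

Tahmasebi, Weber, and Jegelka (2026), henceforth TWJ, quantify both goals for projection estimators. Suppose the feature space has dimension $r$ and its invariant subspace has dimension $r_{\mathrm{inv}}$. Then about $r/r_{\mathrm{inv}}$ random transformations are statistically sufficient. Exact invariance is possible with $D+1$ weighted transformations, where $D$ is the sum of the squared dimensions of the nontrivial irreducible representations present.

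Their main example is the sphere. For the group $\mathrm{SO}(d)$ and harmonics of degree at most $k$, the two quantities are
$$
r/r_{\mathrm{inv}}\asymp k^{d-1},\qquad D\asymp k^{2d-3}.
$$
Random rotations cannot reach exactness with fewer than $D+1$ elements, however they are weighted (Remark 4.4). This leads to our question: *Is the nearly quadratic overhead inherent in invariance, or can a designed set of rotations avoid it?*

We show that it can be avoided. The right exponent is $d+O(1)$, and the parity of $d$ affects the constant term.

### 1.1 Our Contributions

**High-precision invariance with positive weights.** Theorem 4.1 gives precision $\varepsilon$ with $k^{2\lceil d/2\rceil}\operatorname{polylog}(k/\varepsilon)$ rotations. The set is independent of the data and works for all features at once. It is built from a lattice in a division algebra.

**Exact invariance with signed weights.** Theorem 4.2 removes both the error and the logarithms when negative weights are permitted.

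**Optimality of random augmentation below these sizes.** Theorem 4.3 shows that the augmentation error $r/(n|S|)$ of TWJ is unavoidable for every positively weighted set of size at most $ck^{2\lceil d/2\rceil-1}$. For odd $d$, this range extends a factor $k$ past the statistical threshold.

In terms of the statistical threshold, the outcome is the following.

> *Rotation invariance to any polynomial precision costs at most $(r/r_{\mathrm{inv}})^{1+2/(d-1)+o(1)}$ augmentations, while the Carathéodory bound is $(r/r_{\mathrm{inv}})^{2-1/(d-1)}$.*

## 2 Related Work

**The cost of enforcing symmetry.** Besides TWJ, the closest works are the following two. Tahmasebi and Weber (2026) define *averaging complexity*, allowing real weights, and separate exact from approximate symmetry for finite groups. Klintebäck et al. (2026) show that quadrature on the rotation group makes augmented polynomial regression exactly invariant. They also record a lower bound of order $k^3$ for $\mathrm{SO}(3)$. That argument multiplies matrix coefficients, and for $d>3$ such products involve representations absent from the sphere. Methods that modify the estimator, such as that of Soleymani et al. (2026), lie outside our setting.

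**Designs.** A spherical design of degree $k$ needs order $k^{d-1}$ points (Delsarte et al., 1977), and this many suffice (Bondarenko et al., 2013). An exact augmentation set must send *every* point to a design. In the unweighted case, such sets are instances of the $\rho$-designs of Bannai et al. (2020). Dillon (2025) uses signed weights to obtain optimal spherical designs of fixed degree.

For $d=3,4,8$, quaternions and octonions turn spherical designs into exact augmentation sets of sizes $O(k^3)$, $O(k^3)$, and $O(k^7)$. Our upper bounds are new in the remaining dimensions. There, the best exponent we know of is $2d-O(1)$, from Carathéodory's theorem applied to $\mathrm{SO}(d)$ or a transitive subgroup. Our lower bound is new for odd $d\ge5$. For even $d$ it is the classical argument of Delsarte et al.

**Lattice cubature and space-time codes.** Frolov (1976) combined Poisson summation with lattices on which the product of the coordinates stays away from zero. We follow his strategy with the determinant in place of that product. The algebras we need are those of perfect space-time codes (Oggier et al., 2006; Elia et al., 2007).

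**Small representations.** The link between spherical harmonics and skew matrices of rank two is familiar from the minimal representation of $\mathrm O(d,d)$ (Dvorsky and Sahi, 1999; Kobayashi and Ørsted, 2003). We prove the quantitative form we need directly.

## 3 Problem Statement

### 3.1 Domain, Group, and Features

Fix $p\ge d\ge3$. Let $\mathcal X=\mathbb S^{p-1}$ carry the uniform probability measure, and let $G=\mathrm{SO}(d)$ rotate the first $d$ coordinates. Let $\mathcal F$ consist of the polynomials of degree at most $k$ on $\mathcal X$, where $k\ge2$. Constants $c,C>0$ depend only on $d$ and $p$ and may change between occurrences.

Write $(T_gf)(x)=f(g^{-1}x)$ and $\Pi_G=\mathbb E_gT_g$, where $g$ has the Haar distribution. Let $\mathcal H_\ell$ be the space of degree-$\ell$ harmonics in $d$ variables.

Split a point as $(x',z)\in\mathbb R^d\times\mathbb R^{p-d}$. A polynomial in $x'$ is a sum of harmonics times powers of $|x'|^2$, and $|x'|^2=1-|z|^2$ on $\mathcal X$. Hence
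$$
\mathcal F\cong\bigoplus_{\ell=0}^k\mathcal H_\ell^{\oplus m_\ell},
\qquad m_\ell=\binom{k-\ell+p-d}{p-d}. \tag{1}
$$
It follows that $r\asymp k^{p-1}$, that $r_{\mathrm{inv}}=m_0\asymp k^{p-d}$, and that $D=\sum_{\ell=1}^k(\dim\mathcal H_\ell)^2\asymp k^{2d-3}$.

### 3.2 Weighted Augmentation

A *rule* is a finite set $S\subset G$ with real weights $w_s$ summing to one. It is *positive* if all $w_s\ge0$. Its averaging operator on $\mathcal F$ is $\Pi_S=\sum_sw_sT_s$.

Consider $n$ independent observations $y_i=f^\star(x_i)+\varepsilon_i$. The inputs are uniform, $f^\star$ is bounded and invariant, and the noise is independent and centered with variance $\sigma^2$. If $\phi$ is an orthonormal basis of $\mathcal F$, the projection estimator $\widehat f$ has coefficient vector $n^{-1}\sum_iy_i\phi(x_i)$.

Running this estimator on the pairs $(sx_i,\,|S|w_sy_i)$ gives $\widehat f_S=\Pi_S\widehat f$. Weights of either sign can therefore be implemented by changing only the dataset.

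The difference $\widehat f_S-\widehat f_G$ is orthogonal to all invariant functions. So the squared $L^2$ risk of $\widehat f_S$ exceeds that of $\widehat f_G=\Pi_G\widehat f$ by exactly the *augmentation error* $\mathbb E\|\widehat f_S-\widehat f_G\|^2$. The vectors $y_i(\Pi_S-\Pi_G)\phi(x_i)$ are independent and centered, and $\mathbb E\,\phi\phi^\top=I$. Thus
$$
\frac{\sigma^2}{n}\|\Pi_S-\Pi_G\|_{\mathrm{HS}}^2
\le\mathbb E\|\widehat f_S-\widehat f_G\|^2
\le\frac{\sigma^2+\|f^\star\|_\infty^2}{n}\|\Pi_S-\Pi_G\|_{\mathrm{HS}}^2 . \tag{2}
$$
For independent random rotations with equal weights, the squared Hilbert–Schmidt norm has mean $(r-r_{\mathrm{inv}})/|S|$.

### 3.3 Objectives

We study two quantities.

- $M(k,\varepsilon)$ is the least size of a positive rule with $\|\Pi_S-\Pi_G\|_{\mathrm{op}}\le\varepsilon$.
- $M^\pm(k)$ is the least size of any rule with $\Pi_S=\Pi_G$. This is the exact averaging complexity of $\mathcal F$.

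The results of TWJ give
$$
M(k,\varepsilon)\le C\min\{\varepsilon^{-2}\log k,\;k^{2d-3}\},\qquad M^\pm(k)\le Ck^{2d-3}.
$$

## 4 Main Results

Throughout, put
$$
q=\lceil d/2\rceil,\qquad \alpha=2q-1,\qquad
\beta=\begin{cases}2q-1,&d\in\{3,4,7,8\},\\ 2q,&\text{otherwise.}\end{cases}
$$
Our first result roughly halves the Carathéodory exponent, at a polylogarithmic cost in the precision.

**Theorem 4.1 (High-precision invariance with positive weights).** *For all $k\ge2$ and $0<\varepsilon\le1/2$,*
$$
M(k,\varepsilon)\le C\,k^{\beta}\big(\log(k/\varepsilon)\big)^{d(d+1)}.
$$

In particular, $k^{\beta+o(1)}$ rotations suffice whenever $\log(1/\varepsilon)=k^{o(1)}$. For $d\ge4$, the rule has far fewer parameters than the $D$ equations that it nearly solves.

**Proof sketch for Theorem 4.1.** In Cayley coordinates, the matrix coefficients of $\mathcal F$ are essentially superpositions of plane waves. Their frequencies are skew matrices of rank two and norm about $k$ at most. By Poisson summation, a lattice rule integrates these waves accurately if no nonzero dual lattice point lies near such a frequency.

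A complex structure sends these frequencies to $q\times q$ skew-Hermitian matrices of rank at most two. Any matrix within bounded distance of one of them has determinant $O(k^2)$. A division algebra supplies a lattice whose nonzero elements all have $|\det|\ge1$. Dilating it by about $k^{2/q}$ therefore avoids every such frequency. The lattice has rank $q^2$, so the rule has about $k^{2q}$ nodes.

Signed weights allow the error to be removed entirely, by a different construction.

**Theorem 4.2 (Exact invariance with signed weights).** *For all $k\ge2$,*
$$
c\,k^{d-1}\le M^\pm(k)\le C\,k^\beta .
$$

An exact rule returns the fully augmented estimator on every dataset, so its negative weights add no variance. For $\beta=2q$, the rotations come from the $2q$-dimensional family of matrices of the form "scalar plus rank one."

We next show that Theorem 4.1 leaves little room for improvement.

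**Theorem 4.3 (Small designed sets do not beat random ones).** *Every positive rule with $|S|\le ck^\alpha$ satisfies*
$$
\|\Pi_S-\Pi_G\|_{\mathrm{HS}}^2\ge c\,\frac r{|S|}.
$$
*Consequently, $M(k,\varepsilon)\ge ck^\alpha$ for $0\le\varepsilon<k^{-d/2}$. If $d$ is odd and $h\ge0$ is an integer with $2h+1\le k$, then*
$$
M(k,0)\ge\frac{2(d-1)}{d-2}\left[\binom{d+h}{d}+\binom{d+h-1}{d}\right]. \tag{3}
$$

For odd $d$ we have $\alpha=d$, although the orbits have dimension only $d-1$. The extra power arises because every rotation of an odd-dimensional space fixes an axis. This lets us write the characters of $\mathcal H_\ell$ through zonal polynomials on a sphere of one higher dimension.

**Remark 4.4 (Reweighting random rotations).** The spaces $\mathcal H_\ell$ are absolutely irreducible and pairwise inequivalent. Hence the vectors $(T_g|_{\mathcal H_\ell})_{\ell=1}^k$ span $\mathbb R^D$. They depend analytically on $g$ in a connected group, so each proper subspace contains a random one with probability zero. Thus $D$ random rotations almost surely give linearly independent vectors, and no weights make them exact. For random sets, the bound $D+1$ is sharp.

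**Remark 4.5 (The size of $D$).** Section 5 of TWJ states that $D\le r$. This inequality can fail for noncommutative groups, as (1) shows with $p=d$. The conclusion it would give also fails. For odd $p=d$ and large $k$, Theorem 4.3 rules out exact positive rules of size $O(r)$. Their bound $D+1$ is unaffected.

## 5 Interpreting the Regimes of Designed Augmentation

For positive rules and $\sigma>0$, our results and (2) identify three regimes.

1. **Random is optimal.** If $|S|\le ck^\alpha$, the best possible augmentation error has order $r/(n|S|)$.
2. **Transition.** Between $k^\alpha$ and $k^{\beta+o(1)}$, the optimal error becomes smaller than every inverse power of $k$.
3. **Near-exact invariance.** For fixed $\delta>0$ and large $k$, a budget of $k^{\beta+\delta}$ gives $\|\Pi_S-\Pi_G\|_{\mathrm{op}}\le\exp(-ck^{\delta/(d(d+1))})$.

The following table compares the exponents of $k$.

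| $d$ | Statistical threshold | Lower bound $\alpha$ | Upper bound $\beta$ | Carathéodory |
|---|---|---|---|---|
| 5 | 4 | 5 | 6 | 7 |
| 6 | 5 | 5 | 6 | 9 |
| 7 | 6 | 7 | 7 | 11 |
| 9 | 8 | 9 | 10 | 15 |
| 100 | 99 | 99 | 100 | 197 |

## 6 Conclusion

For spherical features of growing degree, invariance to any polynomial precision costs at most $k^{2+o(1)}$ times as much as statistical optimality. With positive weights and odd $d$, a factor of order $k$ is necessary.

Two questions remain open. The exponents $\alpha$ and $\beta$ differ by one outside $d\in\{3,4,7,8\}$. We also do not obtain positivity and zero error simultaneously. The bounds are asymptotic in $k$: we have not optimized their dependence on $d$ or bounded the magnitudes of the signed weights.

## A Preliminaries

### A.1 Skew Matrices

Let $\mathfrak{so}(d)$ be the space of real skew matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and norm $|\cdot|$. We regard it as the top-left block of $\mathfrak{so}(2q)$.

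A skew matrix of rank at most two has the form $\xi=\frac12(\eta a^\top-a\eta^\top)$. Writing $|\eta\wedge a|^2=|\eta|^2|a|^2-(\eta^\top a)^2$, we have
$$
\langle\xi,A\rangle=\eta^\top Aa,\qquad |\xi|^2=\tfrac12|\eta\wedge a|^2 .
$$

We call $d$ *exceptional* if $2q\in\{4,8\}$. In that case, multiplication by the imaginary quaternion or octonion units gives $J_1,\dots,J_{2q-1}\in\mathfrak{so}(2q)$. For every unit vector $a$, the vectors $a,J_1a,\dots,J_{2q-1}a$ form an orthonormal basis. Hence
$$
\sum_j(\eta^\top J_ja)^2=|\eta\wedge a|^2,\qquad \langle J_j,J_l\rangle=2q\,\delta_{jl}. \tag{4}
$$

### A.2 Fourier Analysis

We use the convention $\widehat f(\eta)=\int f(x)e^{-2\pi i\langle\eta,x\rangle}dx$ and two standard results.

**Hecke's identity** (Stein and Weiss, 1971, Chapter IV). If $Y$ is a homogeneous harmonic polynomial of degree $\ell$, then $f=Ye^{-\pi|x|^2}$ satisfies $\widehat f=(-i)^\ell f$.

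**Gevrey functions** (Rodino, 1993, Chapter 1). Call a smooth function $\psi$ *Gevrey* if, on each compact set, $|\partial^\nu\psi|\le C_\psi^{|\nu|+1}(\nu!)^2$ for all multi-indices $\nu$. This class contains the analytic functions and nonnegative compactly supported bumps. It is closed under sums, products, reciprocals of nonvanishing functions, and analytic changes of variables. If $\psi$ is Gevrey with compact support, then $|\widehat\psi(\xi)|\le C_\psi e^{-c_\psi\sqrt{|\xi|}}$.

### A.3 Matrix Coefficients in Cayley Coordinates

The Cayley map $\operatorname{cay}(A)=(I+A)(I-A)^{-1}$ is an analytic diffeomorphism from $\mathfrak{so}(d)$ onto an open neighborhood of $I$ in $G$. For skew $A$,
$$
\det(I+A)=\det(I-A)\ge1,\qquad |a\pm Aa|\ge|a|. \tag{5}
$$
For a function $F$ on $G$, define
$$
\widetilde F(A)=F(\operatorname{cay}(A))/\det(I-A).
$$

A *unit coefficient* is a function $F(g)=\langle Y_1,T_gY_2\rangle$, where $Y_1,Y_2\in\mathcal H_\ell$ have unit norm in $L^2(\mathbb S^{d-1})$ and $0\le\ell\le k$. Left translates of unit coefficients are unit coefficients.

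**Lemma A.1.** *Let $F$ be a unit coefficient. Let $f_j$ be the positive multiple of $Y_j(x)e^{-\pi|x|^2}$ with unit norm in $L^2(\mathbb R^d)$. Then*
$$
\widetilde F(A)=\int_{\mathbb R^d}f_1(a+Aa)\,f_2(a-Aa)\,da .
$$

*Proof.* Polar coordinates give $F(g)=\int f_1(gx)f_2(x)\,dx$. Set $g=\operatorname{cay}(A)$ and substitute $x=(I-A)a$. ∎

### A.4 A Lattice with Nonvanishing Determinant

The next lemma takes the Hermitian part of the algebra used by Elia et al. (2007).

**Lemma A.2.** *The real space of $q\times q$ Hermitian matrices contains a full lattice $\Lambda$ such that $|\det H|\ge1$ for all nonzero $H\in\Lambda$.*

*Proof.* By Dirichlet's theorem, choose a prime $p_1\equiv1\pmod{2q}$ and a prime $p_2\equiv1\pmod4$ that is a primitive root modulo $p_1$. Let $E_0$ be the degree-$q$ subfield of the $p_1$-th cyclotomic field. It is totally real and cyclic, and $p_2$ is inert in it. The field $E=E_0(i)$ is cyclic of degree $q$ over $\mathbb Q(i)$. A generator $\theta$ of its Galois group commutes with complex conjugation.

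Factor $p_2=\varpi\overline\varpi$ in $\mathbb Z[i]$ and put $\gamma=\varpi/\overline\varpi$. The prime $\varpi$ has residue field $\mathbb F_{p_2}$, so it is inert in $E$. Every norm from $E^\times$ therefore has $\varpi$-adic valuation divisible by $q$. In particular, none of $\gamma,\dots,\gamma^{q-1}$ is a norm. Wedderburn's criterion (Pierce, 1982, §15.1) states that, under this condition, the cyclic algebra $(E/\mathbb Q(i),\theta,\gamma)$ is a division algebra.

Define $Ue_j=e_{j+1}$ for $j<q$ and $Ue_q=\gamma e_1$. The algebra is realized as
$$
\mathcal D=\Big\{\sum_{j=0}^{q-1}U^j\operatorname{diag}(a_j,\theta a_j,\dots,\theta^{q-1}a_j):a_j\in E\Big\}.
$$
It has dimension $2q^2$ over $\mathbb Q$, and its real span is $\mathbb C^{q\times q}$. The determinant on $\mathcal D$ is the reduced norm. It takes values in $\mathbb Q(i)$ and vanishes only at zero.

Since $|\gamma|=1$, the matrix $U$ is unitary, and $\mathcal D$ is closed under adjoints. Thus $\mathcal D=\mathcal D_0\oplus i\mathcal D_0$, where $\mathcal D_0$ consists of its Hermitian elements. A rational basis of $\mathcal D_0$ is then a real basis of the Hermitian matrices.

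In this basis, the determinant is a polynomial taking rational values at all rational points, so its coefficients are rational. Its values at nonzero integer points are nonzero and have bounded denominators. A suitable dilate of the integer span is the required lattice. ∎

## B Proof of Theorem 4.1

Let $R,\Delta\ge1$ be parameters, to be fixed in Step 5, and put $K=2R^2$.

**Step 1: Approximate by plane waves of rank two.** We claim that every unit coefficient $F$ admits a complex measure $\omega$ of total variation at most $CR^{2d}$ such that
$$
\sup_A\Big|\widetilde F(A)-\int e^{2\pi i\langle\xi,A\rangle}d\omega(\xi)\Big|\le3\tau,
\qquad \tau^2=\min\{1,\,2^{k+d/2}e^{-\pi R^2}\}. \tag{6}
$$
The measure is supported on matrices $\xi\in\mathfrak{so}(d)$ of rank at most two with $|\xi|\le K$.

Take $f_1,f_2$ from Lemma A.1. Under the density $f_j^2$, the variable $2\pi|x|^2$ has the Gamma distribution with shape $\ell+d/2$. Hence $\int e^{\pi|x|^2}f_j^2=2^{\ell+d/2}$, and so $\int_{|x|>R}f_j^2\le\tau^2$. By Hecke's identity, the function
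$$
f_j^R(x)=\int_{|\eta|\le R}\widehat f_j(\eta)e^{2\pi i\eta^\top x}d\eta
$$
satisfies $\|f_j-f_j^R\|_2\le\tau$ and $\|f_j^R\|_2\le1$.

By (5) and Cauchy–Schwarz, restricting the integral in Lemma A.1 to $|a|\le R$ changes it by at most $\tau^2\le\tau$. Replacing $f_1$ and then $f_2$ by their truncations changes it by at most $2\tau$. The resulting expression is
$$
\int_{|a|,|\eta_1|,|\eta_2|\le R}
\widehat f_1(\eta_1)\widehat f_2(\eta_2)\,e^{2\pi i(\eta_1+\eta_2)^\top a}\,
e^{2\pi i(\eta_1-\eta_2)^\top Aa}\,da\,d\eta_1\,d\eta_2 .
$$
Its frequencies in $A$ have rank at most two and norm at most $2R^2$. By Cauchy–Schwarz, its total variation is at most the squared volume of the ball of radius $R$. This proves the claim.

**Step 2: Construct a lattice that avoids these frequencies.** We find a full lattice $\Gamma\subset\mathfrak{so}(2q)$ with two properties.

- **(a)** $|\Xi-\xi|\ge\Delta$ for all nonzero $\Xi\in\Gamma$ and all skew $\xi$ of rank at most two with $|\xi|\le K$.
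- **(b)** Any fixed bounded set contains $O\big((K+\Delta)^\beta\Delta^{q(2q-1)-\beta}\big)$ points of the dual lattice $\Gamma^*$.

Suppose first that $d$ is not exceptional. Identify $\mathbb R^{2q}$ with $\mathbb C^q$, and let $J$ be multiplication by $i$. Let $W\subset\mathfrak{so}(2q)$ be the subspace commuting with $J$. It consists of the skew-Hermitian matrices and has dimension $q^2$. The orthogonal projection onto $W$ is $P\xi=\frac12(\xi+J\xi J^\top)$.

For $\xi=\frac12(\eta a^\top-a\eta^\top)$, the range of $P\xi$ lies in the complex span of $\eta$ and $a$. Thus $P\xi$ has complex rank at most two. Also $\langle\xi,J\xi J^\top\rangle=\frac12(\eta^\top Ja)^2\ge0$, so $|P\xi|^2\ge|\xi|^2/2$. In particular,
$$
|\xi|\le2|P\xi|. \tag{7}
$$
Fix a full lattice $\Lambda'\subset W^\perp$ whose shortest nonzero vector has length one. With $\Lambda$ from Lemma A.2, set
$$
\Gamma=\kappa\,i\Lambda\oplus3\Delta\Lambda',\qquad \kappa^q=(K+\Delta)^2\Delta^{q-2}.
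$$

To check (a), suppose that $\Xi\in\Gamma$ and $|\Xi-\xi|<\Delta$. All singular values of the complex matrix $P\Xi$ are less than $K+\Delta$. Its operator-norm distance from $P\xi$ is less than $\Delta$, so its $q-2$ smallest singular values are less than $\Delta$. Hence $|\det_{\mathbb C}P\Xi|<\kappa^q$, and Lemma A.2 forces $P\Xi=0$.

It follows that $|P\xi|<\Delta$. By (7), $|\Xi|<3\Delta$. Since $\Xi\in3\Delta\Lambda'$, we conclude that $\Xi=0$.

A fixed bounded set contains $O(\kappa^{q^2}\Delta^{q(q-1)})$ points of $\Gamma^*$. This is (b) with $\beta=2q$.

If $d$ is exceptional, take $W=\operatorname{span}(J_1,\dots,J_{2q-1})$ instead. By (4), $|P\xi|^2=|\xi|^2/q$, so (7) still holds. Replace $\kappa\,i\Lambda$ by $K+\Delta$ times a fixed full lattice in $W$ with shortest length one. Then $|P\Xi|<K+\Delta$ already forces $P\Xi=0$, and (a) follows as before. Counting points gives (b) with $\beta=2q-1$.

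**Step 3: Define the rule.** Cover $G$ by finitely many charts $A\mapsto g_j\operatorname{cay}(A)$. Translating a Gevrey bump and dividing by the sum of its translates gives a Gevrey partition of unity. Haar measure has a positive analytic density in each chart. We thus obtain nonnegative, compactly supported Gevrey functions $\psi_j$, depending only on $d$, with
$$
\mathbb E_gF(g)=\sum_j\int\psi_j(A)F(g_j\operatorname{cay}(A))\,dA
$$
for all continuous $F$.

Write $B\in\mathfrak{so}(2q)$ as $A+A'$, with $A\in\mathfrak{so}(d)$ and $A'\perp\mathfrak{so}(d)$. Fix a compactly supported Gevrey probability density $\psi_*$ in the variable $A'$. For even $d$ this variable is absent, and we set $\psi_*=1$.

Let $V$ be the covolume of $\Gamma^*$. For each $j$ and each $B\in\Gamma^*$, give the rotation $g_j\operatorname{cay}(A)$ the weight
$$
V\psi_j(A)\psi_*(A')\ge0 .
$$
Discard zero weights and merge repeated rotations. The size of the resulting set $S$ is bounded as in (b). Write $\mathcal Q(F)$ for the weighted sum of $F$ over $S$. We normalize the weights in Step 5.

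**Step 4: Apply Poisson summation.** Put $\Psi_j(B)=\psi_j(A)\psi_*(A')\det(I-A)$ and $F_j(g)=F(g_jg)$. Then
$$
\mathcal Q(F)-\mathbb E_gF
=\sum_j\Big(V\sum_{B\in\Gamma^*}\Psi_j(B)\widetilde F_j(A)-\int\Psi_j(B)\widetilde F_j(A)\,dB\Big). \tag{8}
$$
Let $\xi\in\mathfrak{so}(d)$ have rank at most two and norm at most $K$. Since $\langle\xi,A\rangle=\langle\xi,B\rangle$, Poisson summation gives
$$
\Big|V\sum_{B\in\Gamma^*}\Psi_j(B)e^{2\pi i\langle\xi,A\rangle}-\int\Psi_j(B)e^{2\pi i\langle\xi,A\rangle}dB\Big|
\le\sum_{\Xi\in\Gamma\setminus\{0\}}|\widehat\Psi_j(\Xi-\xi)|
\le Ce^{-c\sqrt\Delta}. \tag{9}
$$
The last inequality uses the Gevrey decay of $\widehat\Psi_j$ and two consequences of (a). Every $\Xi-\xi$ in the sum has norm at least $\Delta$, and distinct points of $\Gamma$ are at distance at least one.

Taking $\xi=0$ in (9) shows that $V\sum_B\Psi_j(B)\le C$. We now insert the approximation (6) for each $F_j$ into (8). For every unit coefficient $F$, this yields
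$$
|\mathcal Q(F)-\mathbb E_gF|\le C\big(\tau+R^{2d}e^{-c\sqrt\Delta}\big). \tag{10}
$$

**Step 5: Choose the parameters.** Let $L=\log(k/\varepsilon)>1$. Set $R^2=C_1(k+L)$ and $\Delta=C_1L^2$. Since $R^{2d}\le(2C_1)^de^{dL}$, a sufficiently large $C_1=C_1(d)$ makes the right side of (10) at most $\varepsilon/4$.

The case $F=1$ shows that the total weight is at least $7/8$. Divide all weights by this total. Then $\Pi_S$ is the identity on $\mathcal H_0$. By (10), it has norm at most $\varepsilon$ on $\mathcal H_\ell$ for $1\le\ell\le k$. So (1) gives $\|\Pi_S-\Pi_G\|_{\mathrm{op}}\le\varepsilon$.

Finally, $K+\Delta\le5k\Delta$. Property (b) therefore gives
$$
|S|\le Ck^\beta\Delta^{q(2q-1)}\le Ck^\beta L^{2q(2q-1)}\le Ck^\beta L^{d(d+1)}. \qquad ∎
$$

## C Proof of Theorem 4.2

Let $\mathcal A$ be the real span of the unit coefficients. By (1), a rule is exact if and only if it reproduces the Haar integral on $\mathcal A$.

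**Step 1: Choose a small family of rotations.** Suppose that $d$ is not exceptional. For $t\in\mathbb R$ and $v\in\mathbb C^q$, regard $i(tI+vv^*)$ as an element of $\mathfrak{so}(2q)$. Let $A(t,v)$ be its top-left $d\times d$ block, and let $\mathcal V$ be the set of all these blocks.

For exceptional $d$, let $\mathcal V$ consist of the top-left blocks of $\sum_lz_lJ_l$, with $z\in\mathbb R^{2q-1}$. In both cases, $\mathcal V$ is closed under multiplication by positive scalars.

Steps 2 and 3 prove the following implication:
$$
F\in\mathcal A\ \text{ and }\ F=0\text{ on }\operatorname{cay}(\mathcal V)
\quad\Longrightarrow\quad\mathbb E_gF=0. \tag{11}
$$

**Step 2: Prove a polynomial analogue.** Let $\mathcal W_j$ be the span of the polynomials $P_{\eta,a}(A)=(\eta^\top Aa)^j$, with $\eta,a\in\mathbb R^d$. Write $\overline P(A)=\mathbb E_gP(g^\top Ag)$. We claim that $\overline P=0$ whenever $P\in\mathcal W_j$ vanishes on $\mathcal V$.

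Since $d\ge3$, the group $G$ is transitive on orthonormal pairs. Hence
$$
\overline P_{\eta,a}=|\eta\wedge a|^j\,\overline P_{e_1,e_2}.
$$
For odd $j$, replacing $e_1$ by $-e_1$ shows that $\overline P_{e_1,e_2}=0$, and the claim follows.

For even $j$, it suffices to find a linear functional $\mathcal L$ that depends only on $P|_{\mathcal V}$ and satisfies $\mathcal L(P_{\eta,a})=|\eta\wedge a|^j$. Indeed, linearity then gives $\overline P=\mathcal L(P)\overline P_{e_1,e_2}$ throughout $\mathcal W_j$.

In the exceptional case, take $z$ to be standard Gaussian. By (4), $\sum_lz_l\eta^\top J_la$ is Gaussian with variance $|\eta\wedge a|^2$. A multiple of the expectation over $z$ is the required functional.

In the other case, view $\eta$ and $a$ in $\mathbb C^q$ and put $H=\frac i2(a\eta^*-\eta a^*)$. This matrix is Hermitian of rank at most two, and
$$
\eta^\top A(t,v)\,a=t\operatorname{tr}H+v^*Hv .
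$$
Denote its eigenvalues by $\nu_1,\nu_2,0,\dots,0$. Direct computation gives
$$
\operatorname{tr}H=-\operatorname{Im}(\eta^*a),\qquad
2\operatorname{tr}H^2=|\eta|^2|a|^2-\operatorname{Re}\big((\eta^*a)^2\big).
$$
Therefore
$$
(\nu_1-\nu_2)^2=2\operatorname{tr}H^2-(\operatorname{tr}H)^2=|\eta\wedge a|^2. \tag{12}
$$

Let $v$ be a standard complex Gaussian vector. Then $v^*Hv=\nu_1X_1+\nu_2X_2$, where $X_1,X_2$ are independent standard exponential variables. Its $l$-th moment is $l!\,\mathsf h_l$, where $\mathsf h_l=\sum_{b=0}^l\nu_1^b\nu_2^{l-b}$. Thus
$$
\mathbb E_vP_{\eta,a}(A(t,v))=\sum_{l=0}^j\binom jl\,l!\;t^{j-l}(\nu_1+\nu_2)^{j-l}\,\mathsf h_l . \tag{13}
$$

Express $\mathsf h_{2b}$ as a polynomial in $\nu_1+\nu_2$ and $\nu_1\nu_2$. Setting $\nu_2=-\nu_1$ shows that the coefficient of $(\nu_1\nu_2)^b$ is $(-1)^b$. By triangularity, the polynomials
$$
(\nu_1+\nu_2)^{j-2b}\,\mathsf h_{2b},\qquad 0\le b\le j/2,
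$$
form a basis of the symmetric forms of degree $j$ in two variables. Some fixed combination of them equals $(\nu_1-\nu_2)^j$. By (12) and (13), we may take $\mathcal L(P)$ to be the corresponding combination of the coefficients of $t\mapsto\mathbb E_vP(A(t,v))$. This proves the claim.

**Step 3: Return to the group.** Let $F$ satisfy the hypotheses of (11). By Lemma A.1, $\widetilde F(A)=\int\varphi(a,Aa)\,da$ for some Schwartz function $\varphi(a,b)$. Differentiating under the integral shows that the degree-$j$ Taylor term of $\widetilde F$ at zero is
$$
P_j(A)=\frac1{j!}\int\partial_b^j\varphi(a,0)[Aa,\dots,Aa]\,da .
$$
Every form of degree $j$ is a combination of $j$-th powers of linear forms. For each $a$, the integrand therefore belongs to the finite-dimensional space $\mathcal W_j$, and so does $P_j$.

For $A\in\mathcal V$, we have $\widetilde F(tA)=0$ for all $t>0$. Hence every $P_j$ vanishes on $\mathcal V$, and Step 2 gives $\overline P_j=0$. The conjugation average of $\widetilde F$ is analytic with zero Taylor series, so it vanishes near zero.

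The Cayley map commutes with conjugation, and $\det(I-A)$ is invariant under it. Thus the conjugation average of $F$ vanishes near $I$. By analyticity and connectedness, it vanishes on $G$. It has the same Haar integral as $F$, which proves (11).

**Step 4: Select finitely many rotations.** By (11) and linear algebra, the Haar integral on $\mathcal A$ lies in the span of the evaluations at points of $\operatorname{cay}(\mathcal V)$. Choose a basis of this span consisting of evaluations. This gives an exact rule of size at most $\dim(\mathcal A|_{\operatorname{cay}(\mathcal V)})$. Its weights sum to one because $1\in\mathcal A$.

Each $F\in\mathcal A$ is a polynomial of degree at most $k$ in the entries of $g$. By Cramer's rule, $\det(I-A)^kF(\operatorname{cay}(A))$ is a polynomial of degree at most $dk$ in $A$.

For exceptional $d$, its restriction to $\mathcal V$ is a polynomial in $2q-1$ variables, so the dimension is $O(k^{2q-1})$. Otherwise it is a polynomial in $t$ and the entries of $vv^*$. Each of its monomials has equal degree in $v$ and $\overline v$, so the dimension is at most
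$$
(dk+1)\sum_{b=0}^{dk}\binom{b+q-1}{q-1}^2\le Ck^{2q}.
$$

**Step 5: Prove the lower bound.** This is the usual Fisher argument. Suppose that $|S|<\sum_{\ell\le k/2}\dim\mathcal H_\ell$. Then some nonzero polynomial $Y$ of degree at most $k/2$ on $\mathbb S^{d-1}$ vanishes at every $s^{-1}e_1$. Hence $\sum_sw_sY^2(s^{-1}e_1)=0<\int Y^2$, and the rule is not exact. The sum of dimensions is at least $ck^{d-1}$. ∎

## D Proof of Theorem 4.3

Let $\chi_\ell$ be the character of $\mathcal H_\ell$, and put
$$
E_\ell=\big\|\Pi_S|_{\mathcal H_\ell}\big\|_{\mathrm{HS}}^2=\sum_{s,s'}w_sw_{s'}\chi_\ell(s^{-1}s').
$$
Suppose that $\Phi=\sum_\ell a_\ell\chi_\ell$ is nonnegative on $G$. Keeping only the terms with $s=s'$, and using $\sum_sw_s^2\ge1/|S|$, we obtain
$$
a_0+\sum_{\ell\ge1}a_\ell E_\ell\ge\frac{\Phi(I)}{|S|}. \tag{14}
$$
It remains to choose $\Phi$.

**Step 1: Define a nonnegative kernel on $\mathbb S^\alpha$.** Put $\lambda=q-1$. The Gegenbauer polynomials are defined by
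$$
\sum_\ell C_\ell(\zeta)t^\ell=(1-2t\zeta+t^2)^{-\lambda}.
$$
The reproducing kernel of the degree-$\ell$ harmonics on $\mathbb S^\alpha$ is $Z_\ell=\frac{\ell+\lambda}{\lambda}C_\ell$, and $|Z_\ell|\le Z_\ell(1)$ on $[-1,1]$ (Dai and Xu, 2013).

For $2h+1\le k$, define
$$
\rho_h=\sum_{\ell\le h}Z_\ell(1)=\binom{\alpha+h}{\alpha}+\binom{\alpha+h-1}{\alpha},
\qquad
\Theta=\frac1{\rho_h}\Big(\sum_{\ell\le h}Z_\ell\Big)^2=\sum_{\ell\le2h}b_\ell Z_\ell .
$$
Then $\Theta(1)=\rho_h$, and $\Theta$ is a zonal probability density on $\mathbb S^\alpha$. The coefficient $b_\ell$ is the mean of $Z_\ell/Z_\ell(1)$ under this density. Hence $b_0=1$ and $|b_\ell|\le1$.

**Step 2: Treat even $d$.** Here $\alpha=d-1$ and $\chi_\ell(g)=\mathbb E_xZ_\ell(x^\top gx)$, with $x$ uniform on $\mathbb S^{d-1}$. Applying (14) to $\Phi(g)=\mathbb E_x\Theta(x^\top gx)$ gives
$$
\sum_{\ell=1}^{2h}E_\ell\ge\frac{\rho_h}{|S|}-1. \tag{15}
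$$

**Step 3: Treat odd $d$.** Now $\alpha=d=2\lambda+1$. Every $g\in G$ has eigenvalues $1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_\lambda}$. The decomposition of homogeneous polynomials into harmonics gives, for small $|t|$,
$$
\sum_\ell\chi_\ell(g)t^\ell=\frac{1-t^2}{\det(I-tg)}
=(1+t)\prod_{j=1}^\lambda(1-2t\cos\theta_j+t^2)^{-1}.
$$

Let $u$ be uniform on the probability simplex in $\mathbb R^\lambda$. Feynman's formula states that $\prod_jx_j^{-1}=\mathbb E_u(\sum_ju_jx_j)^{-\lambda}$ for positive $x_1,\dots,x_\lambda$. Put $\zeta=\sum_ju_j\cos\theta_j\in[-1,1]$. Comparing coefficients of $t^\ell$ yields
$$
\chi_\ell(g)=\mathbb E_uQ_\ell(\zeta),\qquad Q_\ell=C_\ell+C_{\ell-1},\quad C_{-1}=0. \tag{16}
$$

The Gegenbauer recurrence is $2(\ell+\lambda)\zeta C_\ell=(\ell+1)C_{\ell+1}+(\ell+2\lambda-1)C_{\ell-1}$. Adding $2(\ell+\lambda)C_\ell$ to both sides gives
$$
2\lambda(1+\zeta)Z_\ell=(\ell+1)Q_{\ell+1}+(\ell+d-2)Q_\ell . \tag{17}
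$$

Define the nonnegative function
$$
\Phi(g)=2\lambda\,\mathbb E_u\big[(1+\zeta)\Theta(\zeta)\big].
$$
By (16) and (17), $\Phi=\sum_{\ell\le2h+1}a_\ell\chi_\ell$ with $a_\ell=\ell b_{\ell-1}+(\ell+d-2)b_\ell$, where $b_{-1}=b_{2h+1}=0$. In particular,
$$
a_0=d-2,\qquad |a_\ell|\le2\ell+d-2,\qquad \Phi(I)=2(d-1)\rho_h .
$$
Inequality (14) now gives
$$
\sum_{\ell=1}^{2h+1}(2\ell+d-2)E_\ell\ge\frac{2(d-1)\rho_h}{|S|}-(d-2). \tag{18}
$$
For an exact rule the left side vanishes, which proves (3).

**Step 4: Conclude.** Take $h=\lfloor(k-2)/4\rfloor$. Then $2h+1\le k/2$ and $\rho_h\asymp k^\alpha$. Suppose that $|S|\le\rho_h/2$. By (15) for even $d$, and by (18) for odd $d$,
$$
\sum_{1\le\ell\le k/2}E_\ell\ge c\,\frac{k^{d-1}}{|S|}.
$$
In this range of $\ell$ we have $m_\ell\ge ck^{p-d}$. Therefore (1) gives
$$
\|\Pi_S-\Pi_G\|_{\mathrm{HS}}^2=\sum_{\ell=1}^km_\ell E_\ell\ge c\,\frac r{|S|}.
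$$

Decrease $c$ so that this inequality holds whenever $|S|\le ck^\alpha$, with the same constant in both places. Every such rule satisfies
$$
\|\Pi_S-\Pi_G\|_{\mathrm{op}}^2\ge\frac1r\|\Pi_S-\Pi_G\|_{\mathrm{HS}}^2\ge k^{-\alpha}\ge k^{-d}.
$$
Hence $M(k,\varepsilon)\ge ck^\alpha$ for all $0\le\varepsilon<k^{-d/2}$. ∎
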